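\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\mc}{\mathcal}
\newcommand{\conv}{\operatorname{conv}}

\title{Uncomputable Extremal Trajectories of the Set-based Bellman Operator and Nash Equilibria of Stochastic Games with a Blind Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed point set of the set-based Bellman operator describes a Markov decision process (MDP) whose cost moves over time within a given set. For a polytope of costs, the exact upper bound of the fixed point set at a state is the value of a zero-sum single controller game in which the opponent observes nothing but time. This game is convex-concave, and linear programs approximate its value at a geometric rate. We determine how hard its exact equilibria are to compute. For every rational discount factor, we construct a finite rational MDP with a line segment of costs in which neither player has a computable equilibrium strategy. An oracle computes an equilibrium strategy of this one game if and only if it computes a maximizer of every computable function on $[-1,1]^\naturals$, concave or not. Such an oracle also computes an equilibrium of every rational game of this kind. Finally, for rational interval cost sets with one uncertain entry, we show that the rational linear images of rational sections of fixed point sets are exactly the effectively closed compact sets.
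\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) with changing costs appear whenever a decision maker shares its environment with a disturbance or another player. Value iteration then need not converge. Li et al.~\cite{li2020} showed that it still approaches a compact set $\mc V^\star$, the fixed point of a set-based Bellman operator built from the set of possible costs. They used $\mc V^\star$ to bound value function trajectories and Nash equilibria in single controller stochastic games.

An upper bound on $\mc V^\star$ raises two questions. Which cost trajectories attain it, and which policy keeps the cost below it whatever trajectory occurs? For interval sets, the answers are the constant upper endpoint and its optimal policy. The framework also admits polytopes, which can express that one disturbance drives the costs of several states. The two answers then form a Nash equilibrium of a zero-sum game, in which player one controls the MDP and player two chooses the cost at each time without seeing the state. This game has finite data and is time invariant, discounted and convex-concave. If player two could see the state, or had to keep the cost constant, a single linear program would give a stationary equilibrium~\cite{filar}.

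In this paper, we show that exact equilibria of this game are as hard to compute as solutions of arbitrary non-convex problems. For each rational discount factor, we build one rational MDP with a \emph{single scalar} uncertain cost parameter in which neither player has a computable equilibrium strategy. Any equilibrium strategy, used as an oracle, computes a maximizer of every computable function on $[-1,1]^\naturals$. This is the greatest possible difficulty, because such an oracle computes an equilibrium of every rational game with a polytope of costs. We also show that the opponent's equilibrium actions can be impossible to approximate within a fixed constant.

Two features of the game stand in the way of such a result. Mixtures of equilibrium strategies are equilibrium strategies, and the past influences the future only through a distribution of fixed dimension. Our main construction shows that, despite mixing, two real numbers can hold arbitrarily many pending binary decisions, which later linear constraints can settle in any order. A second construction generates those constraints from one time invariant polytope. The latter also characterizes the sections of $\mc V^\star$ for interval costs, up to linear images.

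Our negative results concern exact equilibria of specially built, large MDPs. Strategies that are $\epsilon$-optimal in cost remain computable by linear programming.

The rest of the paper proceeds as follows. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:setup} introduces the operator, the game and the notions of computability. Section~\ref{sec:constraints} contains the two constructions. Section~\ref{sec:games} applies them to stochastic games, and Section~\ref{sec:interval} to interval cost sets. Section~\ref{sec:example} works through a small instance of the main construction.

\section{Related Research}\label{sec:related}
The set-based Bellman operator of~\cite{li2020} is extended to uncertain transitions in~\cite{li2022}, where coordinate-wise bounds are shown to be attained under a containment condition. That condition generalizes rectangularity in robust MDPs~\cite{iyengar,wiesemann}. Without rectangularity, a convex set of rewards still admits a stationary robust policy if the reward is constant in time~\cite{gadot}. Our costs are both coupled across states and time-varying.

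Threshold problems are undecidable for unobservable MDPs and blind stochastic games~\cite{madani,chatterjee}, in which the uninformed player steers the state. The same was recently shown for robust MDPs with static non-rectangular uncertainty~\cite{rmdp}. Undecidability is a statement about a family of instances, and it leaves open whether each instance has a computable optimal strategy. We exhibit one convex instance that has none.

The closest results come from computable analysis. In finite dimension, every non-empty, compact, convex, effectively closed set contains a computable point. In the Hilbert cube this fails, and finding a point is equivalent to weak K\"onig's lemma; see Neumann~\cite{neumann}. Discounted repeated games also admit computable strategies without computable best responses~\cite{nachbar}. In both cases the hard instance is given by a program, which can refer directly to the distant past. Our instance is a finite table of rational numbers. We take from Jockusch and Soare~\cite{jockusch} the role of separating sets as universal solutions.

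Time invariant polytopic constraints are studied as linear-constraint loops~\cite{benamram}, for which termination from all initial states was recently shown to be decidable over the reals and undecidable over the integers~\cite{loopsR,loopsZ}. They also arise in distributional safety of MDPs~\cite{akshay}. Our proofs use Minsky's arithmetic coding of counter machines~\cite{minsky} and Balas's convex hull of a union of polytopes~\cite{balas}. Placing the configurations of a machine on a parabola, so that they become extreme points, is an idea used by Monniaux for polyhedral invariants~\cite{monniaux19,monniaux26}.

\section{MDP and Set-based Bellman Operator}\label{sec:setup}
\textbf{Notation}: We write $[N]=\{0,\ldots,N-1\}$, and $\langle\cdot,\cdot\rangle$ for the entry-wise inner product. Polytopes are bounded and may be empty. A prime marks the value of a variable after one step.

We consider a family of MDPs $([S],[A],P,\mc C,\gamma)$ with transition probabilities $P_{s',sa}$, a non-empty compact cost set $\mc C\subset\reals^{S\times A}$ and a discount factor $\gamma\in(0,1)$. The family is \emph{rational} if $P$ and $\gamma$ are rational and $\mc C$ is a polytope with rational vertices. We let the available actions depend on the state, since missing actions can be given a prohibitive cost.

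\begin{defn}[Set-based Bellman Operator~\cite{li2020}]
For $C\in\mc C$ and non-empty compact $\mc V\subset\reals^S$, let
\[
\big(f_C(V)\big)_s=\min_a\Big\{C_{sa}+\gamma\sum_{s'}P_{s',sa}V_{s'}\Big\},\qquad
F_{\mc C}(\mc V)=\{f_C(V)\mid C\in\mc C,\ V\in\mc V\}.
\]
\end{defn}
The operator $F_{\mc C}$ contracts the Hausdorff distance and has a unique non-empty compact fixed point $\mc V^\star$~\cite{li2020}. Its exact upper bound at state $s$ is $\overline V_s=\max_{V\in\mc V^\star}V_s$.

\subsection{The blind-opponent game}
A policy $\pi$ may randomize and may depend on all past states and actions. Given an initial state $s$, let $\mu^t\in\reals^{S\times A}$ be the state-action distribution that $\pi$ induces at time $t$. For a cost sequence $\mathbf C=(C^0,C^1,\ldots)\in\mc C^\naturals$, define
\[
L_s(\pi,\mathbf C)=\sum_{t\ge0}\gamma^t\langle C^t,\mu^t\rangle,\qquad
V(\mathbf C)=\lim_{k\to\infty}f_{C^0}\circ\cdots\circ f_{C^k}(0).
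\]

\begin{lem}\label{lem:sequences}
$\mc V^\star=\{V(\mathbf C)\mid\mathbf C\in\mc C^\naturals\}$, and $V_s(\mathbf C)=\min_\pi L_s(\pi,\mathbf C)$.
\end{lem}
\begin{proof}
Each $f_C$ is a $\gamma$-contraction, so the limit exists uniformly in $\mathbf C$. Thus $V(\cdot)$ is continuous and has compact image. The identity $V(C^0,C^1,\ldots)=f_{C^0}(V(C^1,C^2,\ldots))$ shows that this image is fixed by $F_{\mc C}$. Iterating the same identity gives $L_s(\pi,\mathbf C)\ge V_s(\mathbf C)$, with equality for the policy that takes a minimizing action at every time.
\end{proof}

\begin{defn}[Blind-opponent Game]
Let $\mc C$ be a polytope and $s$ an initial state. Player one chooses $\pi$, player two chooses $\mathbf C$, and player one pays $L_s(\pi,\mathbf C)$. We call $\mathbf C$ \emph{extremal} if $V_s(\mathbf C)=\overline V_s$, and $\pi$ \emph{robust} if it minimizes $\max_{\mathbf C}L_s(\pi,\mathbf C)$.
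\end{defn}
Since $L_s$ is linear in $\mathbf C$, a random cost sequence is equivalent to its mean. Our examples use a \emph{segment} of costs,
\[
\mc C=\{C+\theta J\mid\theta\in[-1,1]\},
\]
which corresponds to an opponent with two actions. We then write the cost sequence as $\theta=(\theta_0,\theta_1,\ldots)$ and its value function as $V(\theta)$.

\begin{prop}\label{prop:game}
The game has value $\overline V_s$. Nash equilibria exist, and they are the pairs of a robust policy and an extremal sequence. A robust policy can be chosen Markov. If $c$ bounds the absolute values of all costs, a linear program with $T$ stages gives a $2c\gamma^T/(1-\gamma)$-equilibrium.
\end{prop}
\begin{proof}
The sequences $(\mu^t)$ induced by policies are the non-negative solutions of the flow conservation equations, and each is induced by a Markov policy~\cite[Thm. 5.5.1]{puterman}. They form a convex set that is compact in the product topology, as does $\mc C^\naturals$. The cost is continuous and bilinear on these sets, so the minimax theorem~\cite{sion} gives a saddle point. By Lemma~\ref{lem:sequences}, its value is $\overline V_s$. Truncation after $T$ stages leaves a bilinear game on two polytopes and changes the cost by at most $c\gamma^T/(1-\gamma)$.
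\end{proof}

\subsection{Computability}
We use the standard notions of computable analysis~\cite{weihrauch}. An \emph{oracle for} a real sequence returns, on input $(t,k)$, a rational number within $2^{-k}$ of entry $t$. An oracle for a policy does the same for its action probabilities at each finite history. An oracle \emph{computes} an object if some algorithm that queries it implements an oracle for that object. The object is \emph{computable} if no queries are needed.

A function $\Phi:[-1,1]^\naturals\to\reals$ is computable if two things can be done by algorithms. First, $\Phi$ can be evaluated to any accuracy at finitely supported rational points. Second, given $k$, one can find $N$ such that $\Phi$ changes by at most $2^{-k}$ when the first $N$ coordinates move by at most $1/N$ and the others move arbitrarily.

\begin{defn}[Complete Oracle]
An oracle is complete if, for every computable $\Phi:[-1,1]^\naturals\to\reals$, it computes a maximizer of $\Phi$.
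\end{defn}
Number the programs without input as $e=1,2,\ldots$. For $\sigma\in\{-1,1\}$, let $\mc A_\sigma$ be the set of programs that halt with output $\sigma$. A \emph{separator} is a function $\chi$ from programs to $\{-1,1\}$ that equals $\sigma$ on $\mc A_\sigma$. The next lemma is classical~\cite{jockusch}, and we include its short proof.

\begin{lem}\label{lem:separator}
An oracle that computes a separator is complete and is not computable.
\end{lem}
\begin{proof}
If a separator $\chi$ were computable, the recursion theorem would give a program $e$ that outputs $-\chi(e)$, which is impossible.

For completeness, call a subset of $[-1,1]^\naturals$ a box if it restricts finitely many coordinates to closed rational intervals. The maximum of $\Phi$ over a box can be approximated to any accuracy by a grid search. Given a box that contains a maximizer of $\Phi$, halve one coordinate to obtain boxes $\mc B_{-1}$ and $\mc B_1$. Let $e$ be the program that approximates both maxima ever more accurately, and outputs $\sigma$ if it finds the maximum over $\mc B_\sigma$ to be strictly larger. Then $\mc B_{\chi(e)}$ contains a maximizer, including when the maxima are equal. Repeat, halving every coordinate infinitely often. The boxes shrink to a point, which is a maximizer by continuity.
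\end{proof}

\section{Polytopic Constraint Sequences}\label{sec:constraints}
Extremal sequences and robust policies will be described by linear constraints between consecutive vectors. We first let these constraints depend on time, and then remove that dependence.

\begin{defn}[Constraint Sequence]
A constraint sequence of dimension $d$ is a sequence of rational polytopes $\mc R_1,\mc R_2,\ldots\subseteq[-1,1]^{2d}$ whose inequalities can be computed from the index. A \emph{run} is an infinite sequence with $w^0=0$ and $(w^{m-1},w^m)\in\mc R_m$ for all $m\ge1$.
\end{defn}

\begin{defn}[Stationary System]
A stationary system of dimension $n$ is a rational point $z^0\in[-1,1]^n$ together with one rational polytope $\mc R\subseteq[-1,1]^{2n}$. A \emph{run} is an infinite sequence starting at $z^0$ with $(z^k,z^{k+1})\in\mc R$ for all $k\ge0$.
\end{defn}

\subsection{Storing pending decisions in the plane}
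We want a run to announce a sign for program $e$ at step $e$, and to be held to the correct sign if $e$ halts much later. To make this possible, the run will also guess the \emph{order} in which programs halt.

A \emph{list of level $m$} is a finite sequence of pairs $(e,\sigma)$ with distinct indices $e\in\{1,\ldots,m\}$ and signs $\sigma\in\{-1,1\}$. Let $\Omega_m$ be the set of lists of level $m$ that have length $m$. For a list $g$ of level $m$, let $\Omega_m(g)$ be the set of $\omega\in\Omega_m$ that begin with $g$. Let $g^-$ be the list of level $m-1$ obtained by deleting the pair with index $m$, if there is one. Deletion preserves prefixes:
\begin{equation}\label{eq:prefix}
\omega\in\Omega_m(g)\ \Longrightarrow\ \omega^-\in\Omega_{m-1}(g^-).
\end{equation}

\begin{lem}\label{lem:caps}
Given $m\ge1$ and a rational $\delta\in(0,1]$, one can compute rational points $\phi(\omega)\in[0,1]^2$ for $\omega\in\Omega_m$, and rational affine functions $D_g:\reals^2\to\reals$ for all lists $g$ of level $m$, such that
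\[
0\le D_g(\phi(\omega))\le\delta\quad\text{if }\omega\in\Omega_m(g),\qquad
D_g(\phi(\omega))\ge1\quad\text{otherwise}.
\]
\end{lem}
\begin{proof}
Identify the $2m$ possible pairs with the digits $1,\ldots,2m$. Choose an integer $B>1$ with $\kappa:=2m/(B-1)\le\delta/4$. For a list $g=(g_1,\ldots,g_j)$, let $\xi(g)=\sum_{i\le j}g_iB^{-i}$, and define
\[
\phi(\omega)=\big(\xi(\omega),\xi(\omega)^2\big),\qquad
D_g(x,y)=4B^{2j}\big(y-2\xi(g)x+\xi(g)^2\big).
\]
Then $D_g(\phi(\omega))=4B^{2j}(\xi(\omega)-\xi(g))^2$. In any list, the digits after position $i$ contribute a number in $[0,\kappa B^{-i}]$. In particular, $\phi(\omega)\in[0,1]^2$. If $\omega$ begins with $g$, then $|\xi(\omega)-\xi(g)|\le\kappa B^{-j}$, so $D_g(\phi(\omega))\le4\kappa^2\le\delta$. Otherwise the two lists first differ at some position $i\le j$. Then $|\xi(\omega)-\xi(g)|\ge(1-\kappa)B^{-i}\ge B^{-j}/2$, so $D_g(\phi(\omega))\ge1$.
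\end{proof}
Lemma~\ref{lem:caps} controls mixtures. If $p$ is a convex combination of the points $\phi(\omega)$, then the total weight outside $\Omega_m(g)$ is at most $D_g(p)$, however the combination is chosen.

\begin{prop}\label{prop:separate}
There is a constraint sequence of dimension three that has a run, and in which the third coordinate $b^m$ of every run satisfies
\[
\sigma b^e\ge3/4\qquad\text{for all }\sigma\in\{-1,1\},\ e\in\mc A_\sigma.
\]
\end{prop}
\begin{proof}
Set $\delta_1=1/16$. Given $\delta_m$, obtain $\phi_m$ and $D^m_g$ from Lemma~\ref{lem:caps}. Let $\Lambda_m\ge1$ be the largest of the numbers $D^m_g(\phi_m(\omega))$, and set $\delta_{m+1}=\delta_m/(2\Lambda_m)$. Let $\phi_0$ send the empty list to the origin.

Fix a computable enumeration, without repetition, of the pairs $(e,\sigma)$ with $e\in\mc A_\sigma$. Take its first $m$ pairs and discard those with $e>m$. Call the remaining list $g_m$. For $\omega\in\Omega_m$, let $\beta(\omega)$ be the sign that $\omega$ attaches to the index $m$.

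Write $w^m=(p^m,b^m)\in[-1,1]^2\times[-1,1]$. We define $\mc R_m$ by
\begin{gather}
(p^{m-1},p^m,b^m)\in\conv\big\{(\phi_{m-1}(\omega^-),\phi_m(\omega),\beta(\omega))\mid\omega\in\Omega_m\big\},\label{eq:link}\\
D^m_{g_m}(p^m)\le\delta_m.\label{eq:cut}
\end{gather}
The inequalities of this polytope can be computed from $m$.

\emph{A run exists.} Order all programs by placing those in $\mc A_{-1}\cup\mc A_1$ first, in order of enumeration, and the others after them in increasing order. Give the former their outputs as signs, and the latter the sign $1$. Let $\omega_m\in\Omega_m$ be the restriction of this signed order to $\{1,\ldots,m\}$. Then $\omega_m^-=\omega_{m-1}$, and $\omega_m$ begins with $g_m$. Hence $p^m=\phi_m(\omega_m)$ and $b^m=\beta(\omega_m)$ satisfy \eqref{eq:link} and \eqref{eq:cut}.

\emph{Every run has the required signs.} Fix a run. We claim that for $m\ge1$ and every list $g$ of level $m+1$,
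\begin{equation}\label{eq:descent}
D^{m+1}_g(p^{m+1})\le2\delta_{m+1}\ \Longrightarrow\ D^m_{g^-}(p^m)\le2\delta_m.
\end{equation}
Choose weights $\lambda_\omega$ on $\Omega_{m+1}$ that realize \eqref{eq:link} at step $m+1$. Under the hypothesis of \eqref{eq:descent}, the weight outside $\Omega_{m+1}(g)$ is at most $2\delta_{m+1}$. For $\omega\in\Omega_{m+1}(g)$, \eqref{eq:prefix} gives $D^m_{g^-}(\phi_m(\omega^-))\le\delta_m$. Therefore
\[
D^m_{g^-}(p^m)=\sum_\omega\lambda_\omega D^m_{g^-}(\phi_m(\omega^-))\le\delta_m+2\delta_{m+1}\Lambda_m=2\delta_m,
\]
which proves the claim.

Now let $e\in\mc A_\sigma$, and take $m\ge e$ so large that $g_m$ contains $(e,\sigma)$. Start from \eqref{eq:cut} and apply \eqref{eq:descent} a total of $m-e$ times. This gives a list $g$ of level $e$ that contains $(e,\sigma)$ and satisfies $D^e_g(p^e)\le2\delta_e\le1/8$. Any weights realizing \eqref{eq:link} at step $e$ thus put at least $7/8$ on $\Omega_e(g)$, where $\beta=\sigma$. Hence $\sigma b^e\ge7/8-1/8=3/4$.
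\end{proof}
The weights used at consecutive steps need not be consistent with each other. They only share the two numbers in $p^m$. The rapid decrease of $\delta_m$ makes the resulting errors harmless.

\subsection{Removing time dependence}
We next generate an arbitrary constraint sequence inside one polytope. The difficulty is that convexity allows a program to follow two branches at once, so we need a test that cannot be passed fractionally.

\begin{prop}\label{prop:stationary}
For every constraint sequence of dimension $d$, there are a stationary system of dimension $n\ge d$ and computable times $0=\tau_0<\tau_1<\cdots$ with the following properties.
\begin{enumerate}
\item Reading the first $d$ coordinates at the times $\tau_m$ maps the runs of the stationary system onto the runs of the constraint sequence.
\item In every run, these coordinates change only at the times $\tau_m$.
\end{enumerate}
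\end{prop}
\begin{proof}
\emph{Step 1: finitely many instructions.} We use data variables $(w,\hat w,\alpha)\in[-1,1]^{2d+1}$, initially zero, and the following instructions. Variables that are not assigned keep their values.
\begin{itemize}
\item \textsf{idle} does nothing.
\item \textsf{guess} lets $\hat w'$ be any point of $[-1,1]^d$.
\item $\textsf{add}_\epsilon$, for $\epsilon\in\{-1,0,1\}^{2d+1}$, sets $\alpha'=\frac{\alpha}{2}+\frac{\langle\epsilon,(w,\hat w,1)\rangle}{2(2d+1)}$.
\item \textsf{test} requires $\alpha\ge0$ and sets $\alpha'=0$.
\item \textsf{move} sets $w'=\hat w$.
\end{itemize}
Each instruction is a rational polytope of pairs of data vectors. Consider an inequality $\langle c,(w,\hat w,1)\rangle\ge0$ with an integer vector $c$, and write $c=\sum_{j=0}^l2^j\epsilon^j$ using signed binary digits. Starting from $\alpha=0$, the instructions $\textsf{add}_{\epsilon^0},\ldots,\textsf{add}_{\epsilon^l}$ keep $\alpha$ in $[-1,1]$ and make it a positive multiple of $\langle c,(w,\hat w,1)\rangle$. A subsequent \textsf{test} therefore enforces exactly this inequality.

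For $m=1,2,\ldots$ in turn, issue \textsf{guess}, enforce every inequality of $\mc R_m$, and issue \textsf{move}. This is a computable instruction sequence. Over all its infinite executions, the values of $w$ at the start and after each \textsf{move} form exactly the runs of the constraint sequence. Inserting \textsf{idle} instructions does not affect this.

\emph{Step 2: a countdown machine.} We use a machine with a finite set of control states and two non-negative integers $N,\hat N$. Each control state $q$ has an instruction $I(q)$, an integer $i(q)\ge0$ and two successors $q^+,q^0$. In one step the machine issues $I(q)$ and moves by
\[
(q,N,\hat N)\mapsto
\begin{cases}
(q^+,\,N-1,\,\hat N+i(q))&\text{if }N>0,\\
(q^0,\,\hat N,\,0)&\text{if }N=0.
\end{cases}
\]
A \emph{pass} consists of the $N+1$ steps that start from $(q,N,0)$.

Such a machine can issue any computable sequence of our instructions, padded with \textsf{idle}. Indeed, the sequence is printed by a program with finitely many counters, initially zero, that can be incremented, decremented and tested for zero~\cite{minsky}. Store the counters as exponents of distinct primes in $N\ge1$. For a prime $p$, each operation takes one pass:
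\begin{itemize}
\item A state with $q^+=q$ and $i(q)=p$ multiplies $N$ by $p$.
\item A cycle of $p$ states with $i=1$ preserves $N$. The last state of the pass reveals whether $p$ divides $N$.
\item A cycle of $p$ states with $i=1$ in one state and $i=0$ in the others divides a multiple of $p$ by $p$.
\item A state with $i=1$ that issues an instruction, followed by a looping state with $i=1$, prints that instruction once and preserves $N$.
\end{itemize}
All states other than the printing ones issue \textsf{idle}. We fix such a machine for the sequence of Step~1, started at $(q_0,1,0)$.

\emph{Step 3: one polytope.} Let $z=(w,\hat w,\alpha,\eta,x,y,\hat x,\hat y)$, where $\eta$ has one coordinate per control state. We say that $z$ \emph{encodes} $(q,N,\hat N)$ if $\eta$ is the unit vector $\eta_q$ and
\[
(x,y,\hat x,\hat y)=(3^{-N},9^{-N},3^{-\hat N},9^{-\hat N}).
\]
For each $q$, we define two polytopes of pairs $(z,z')$. In both, the data follow $I(q)$, we have $\eta=\eta_q$, and $x,y,\hat x,\hat y$ lie in $[0,1]$ before and after the step. The remaining conditions are
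\begin{align*}
\mc W_q:&\quad\eta'=\eta_{q^+},\quad(x',y',\hat x',\hat y')=(3x,\,9y,\,3^{-i(q)}\hat x,\,9^{-i(q)}\hat y),\\
\mc Z_q:&\quad\eta'=\eta_{q^0},\quad x=y=1,\quad(x',y',\hat x',\hat y')=(\hat x,\hat y,1,1).
\end{align*}
Let $\mc R$ be the convex hull of all these polytopes, and let $z^0$ encode $(q_0,1,0)$ with zero data. The computation of the machine, together with any infinite execution of its instructions, is a run. We show that there are no other runs.

Write $(z,z')\in\mc R$ as a convex combination of points from the polytopes $\mc W_q$ and $\mc Z_q$. Let $\rho$ be the total weight on the $\mc Z_q$. Since $x\le1/3$ on each $\mc W_q$,
\begin{equation}\label{eq:hull}
x\le\rho+\tfrac13(1-\rho),\qquad y\ge\rho,\qquad x'\ge3(x-\rho),\qquad y'\le9y-8\rho.
\end{equation}
The first two inequalities imply
\begin{equation}\label{eq:tangent}
1-x\ge\tfrac23(1-y).
\end{equation}
Suppose that a run encodes $(q,N,0)$ at time $k$. Let $\rho_j$ be the weight $\rho$ of the step from time $k+j$, and put $\Sigma=\sum_{j<N}3^{N-j}\rho_j$. Iterating the last two inequalities of \eqref{eq:hull} gives
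\[
1-x^{k+N}\le\Sigma,\qquad
1-y^{k+N}\ge\tfrac89\sum_{j<N}9^{N-j}\rho_j\ge\tfrac83\Sigma.
\]
The run continues after time $k+N$, so \eqref{eq:tangent} applies there and yields $\Sigma\ge\frac{16}{9}\Sigma$. Hence $\rho_j=0$ for all $j<N$.

When $\eta$ is a unit vector $\eta_{\tilde q}$, only $\mc W_{\tilde q}$ and $\mc Z_{\tilde q}$ can have positive weight. By induction on $j$, each of the first $N$ steps therefore lies in the polytope $\mc W_{\tilde q}$ of the current control state. Then $x^{k+N}=1$, and \eqref{eq:hull} forces $\rho_N=1$, so the last step lies in the corresponding $\mc Z_{\tilde q}$. The run has performed the pass exactly, with the data following the issued instructions. Induction on passes shows that it follows the machine forever.

Finally, let $\tau_m$ be the time just after the $m$-th \textsf{move}. It is computed by simulating the machine, and both properties follow from Step~1.
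\end{proof}

Applying Proposition~\ref{prop:stationary} to Proposition~\ref{prop:separate} gives the system used in the next section.

\begin{cor}\label{cor:system}
There are a stationary system that has a run, and computable times $\tau_e$, such that for every run and every $e\in\mc A_\sigma$, the third coordinate of $\sigma z^{\tau_e}$ is at least $3/4$.
\end{cor}

\section{Stochastic Games}\label{sec:games}
We now realize runs as equilibrium strategies, first for player two and then for player one. We call a state-action pair a \emph{move}. A move is \emph{forced} if its state has no other action, and \emph{free} if its cost is zero.

\subsection{Extremal sequences}
\begin{lem}\label{lem:embed}
For every rational $\gamma\in(0,1)$ and every stationary system of dimension $n$, there are a deterministic rational MDP with a segment of costs and a state $s$ such that $V_s(\theta)\le0$ for all $\theta$. Equality holds if and only if the blocks $(\theta_{kn},\ldots,\theta_{kn+n-1})$, $k\ge0$, form a run.
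\end{lem}
\begin{proof}
For a rational affine function $\ell(v)=c+\sum_{j\in[2n]}c_jv_j$, define a \emph{check path} of $2n$ moves that ends in a free absorbing state. Move $j\in[2n]$ costs $\gamma^{-j}c_j\theta$, move $0$ has the additional cost $c$, and all moves after move $0$ are forced. Entering the path at time $t$ has total discounted cost $\gamma^t\ell(\theta_t,\ldots,\theta_{t+2n-1})$.

Create two states $s$ and $h$. Each offers a check path for every inequality $\ell\ge0$ of $\mc R$, and a free path of length $n$ to $h$. State $s$ also offers check paths for the $2n$ inequalities stating that the first block equals $z^0$.

From $s$, player one either takes free paths forever and pays zero, or checks one inequality at some time $kn$. By Lemma~\ref{lem:sequences}, $V_s(\theta)$ is the least of these costs. It equals zero exactly when every inequality holds.
\end{proof}

\begin{thm}\label{thm:extremal}
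For every rational $\gamma\in(0,1)$, there are a deterministic rational MDP with a segment of costs and a state $s$ with $\overline V_s=0$ for which the following holds. Let $(r_t)$ be any real sequence such that each $r_t$ is within $1/2$ of entry $t$ of some extremal sequence, which may depend on $t$. Then every oracle for $(r_t)$ computes a separator. In particular, no extremal sequence is computable.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:embed} to the system of Corollary~\ref{cor:system}. Since a run exists, $\overline V_s=0$, and the extremal sequences are exactly those whose blocks form a run. Put $t_e=n\tau_e+2$. For $e\in\mc A_\sigma$, every extremal sequence has $\sigma\theta_{t_e}\ge3/4$, so $\sigma r_{t_e}\ge1/4$. Approximate $r_{t_e}$ within $1/8$, and let $\chi(e)$ be $1$ if the result is non-negative and $-1$ otherwise. Then $\chi$ is a separator. The last claim follows from Lemma~\ref{lem:separator}.
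\end{proof}

\begin{rem}
Theorem~\ref{thm:extremal} limits every iterative method, including the linear programs of Proposition~\ref{prop:game}. Suppose an algorithm produces cost sequences $\theta^1,\theta^2,\ldots$ for this MDP. Their values may approach $\overline V_s$ geometrically. Yet no computable iteration count $k(t)$ brings $\theta^{k(t)}_t$ within $1/2$ of an equilibrium action at time $t$ for every $t$.
\end{rem}

\subsection{Robust policies}
\begin{thm}\label{thm:robust}
There are a rational transition kernel, a rational matrix $J$ and a state $s$ with the following property. For $\mc C=\{\theta J\mid\theta\in[-1,1]\}$ and every $\gamma\in(0,1)$, we have $\overline V_s=0$, and every oracle for a robust policy computes a separator. Only one transition is random, and only one state offers a choice.
\end{thm}
\begin{proof}
Take the system $(z^0,\mc R)$ of Corollary~\ref{cor:system}, and let $(v_i,v_i')$ be the vertices of $\mc R$. Create a state $h$ with one action for each vertex. Action $i$ starts a loop of $2n$ moves back to $h$. For $j\in[n]$, move $j$ of this loop costs $\theta v_{i,j}$, and move $n+j$ costs $-\theta v'_{i,j}$.

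The initial state $s$ has one free move. With probability $1/2$ it leads to $h$. Otherwise it leads to a path of $n$ forced moves ending at $h$, whose move $j$ costs $-\theta z^0_j$.

Under any policy, the process is at $h$ with probability $1/2$ at each time $1+kn$, and at no other time. Let $\lambda^k$ be the conditional distribution of the action taken there at time $1+kn$. Define
\[
u^k=\sum_i\lambda^k_iv_i,\qquad \bar u^0=z^0,\qquad \bar u^{k+1}=\sum_i\lambda^k_iv_i'.
\]
At time $1+kn+j$, half of the probability is making move $j$ of a loop. The other half is making move $n+j$ of a loop or, for $k=0$, move $j$ of the initial path. Thus $\langle J,\mu^{1+kn+j}\rangle=(u^k_j-\bar u^k_j)/2$, and
\[
\max_\theta L_s(\pi,\theta)=\frac12\sum_{k\ge0}\sum_{j\in[n]}\gamma^{1+kn+j}\,\big|u^k_j-\bar u^k_j\big|.
\]
This vanishes exactly when $u^k=\bar u^k$ for all $k$. In that case $u^0=z^0$ and $(u^k,u^{k+1})=\sum_i\lambda_i^k(v_i,v_i')\in\mc R$, so $(u^k)$ is a run. Conversely, writing each step of a run as a convex combination of vertices gives a Markov policy with worst-case cost zero.

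A run exists, so $\overline V_s=0$ by Proposition~\ref{prop:game}, and every robust policy produces a run $(u^k)$. An oracle for the policy computes each $\lambda^k$ by a finite sum over histories, and hence computes $u^k$. Approximating the third coordinate of $u^{\tau_e}$ within $1/8$ and taking its sign gives a separator.
\end{proof}
In this MDP, player one can cancel the effect of the uncertain parameter completely. Every computable policy fails to do so, however much memory and randomization it uses.

\subsection{Nash equilibria}
Joining the two MDPs gives our main result.

\begin{thm}\label{thm:main}
For every rational $\gamma\in(0,1)$, there is a rational blind-opponent game $G$ with discount factor $\gamma$, a segment of costs and value zero, such that the following are equivalent for any oracle.
\begin{enumerate}
\item It computes an equilibrium strategy of player one in $G$.
\item It computes an equilibrium strategy of player two in $G$.
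\item It computes a Nash equilibrium of every rational blind-opponent game.
\item It is complete.
\end{enumerate}
No computable oracle has these properties. In particular, neither player has a computable equilibrium strategy in $G$.
\end{thm}
\begin{proof}
Take the MDPs of Theorems~\ref{thm:extremal} and~\ref{thm:robust} with discount factor $\gamma^2$, and follow each of their moves by a free forced move. Add an initial state from which, at no cost and with equal probabilities, the process enters the first MDP at time $1$ or the second at time $2$. This defines $G$.

The first part reads $\theta$ only at odd times, and the second only at even times. Each player therefore chooses its strategies in the two parts independently. The cost of $G$ is the sum of the two original costs with weights $\gamma/2$ and $\gamma^2/2$. Hence $G$ has value zero, and an equilibrium strategy restricts to an equilibrium strategy in each part. By Theorems~\ref{thm:extremal} and~\ref{thm:robust}, an oracle satisfying (1) or (2) computes a separator. By Lemma~\ref{lem:separator}, it satisfies (4) and is not computable.

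To see that (4) implies (3), fix a rational game. Every rational polytope is the image of a cube under a rational polynomial map, obtained by taking successive convex combinations of its vertices. We can thus parametrize cost sequences and Markov policies by $[-1,1]^\naturals$. In these coordinates, the functions
\[
\mathbf C\mapsto V_s(\mathbf C),\qquad
\pi\mapsto-\sum_{t\ge0}\gamma^t\max_{C\in\mc C}\langle C,\mu^t\rangle
\]
are computable. Indeed, their $T$-stage truncations are explicit Lipschitz functions of finitely many coordinates, with error at most $c\gamma^T/(1-\gamma)$. A complete oracle computes a maximizer of each, and by Proposition~\ref{prop:game} the two maximizers form a Nash equilibrium. Finally, (3) implies (1) and (2).
\end{proof}

The oracles in Theorem~\ref{thm:main} are exactly those that compute a separator, known in computability theory as the oracles of PA degree. For this class of games, convexity makes near-optimal cost accessible by linear programming, but does not lower the worst-case difficulty of exact equilibria at all.

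\section{Application to Interval Set-Based Bellman Operator}\label{sec:interval}
An interval cost set restricts each entry $C_{sa}$ to its own closed interval. It is stated in~\cite[Sec. 6]{li2020} that $\mc V^\star$ is then an interval set too. The endpoints computed there are the correct coordinate-wise bounds, but the set can be smaller than the interval they span. For example, two states whose only moves are free and lead to the same uncertain state always have equal values. In this section, we describe what shapes can occur. We first show that one uncertain entry can imitate any segment.

\begin{lem}\label{lem:oneentry}
Let $\gamma\in(0,1)$ be rational, and consider a rational MDP with a segment of costs, discount factor $\gamma/2$ and value functions $V(\theta)$. There is a rational MDP with discount factor $\gamma$, containing the original states and a further state $o$, in which one cost entry ranges over $[-1,1]$ and all others are fixed. For some rational $\nu>0$, its value functions satisfy
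\[
\tilde V_s(\theta_0,\theta_1,\ldots)-\tilde V_o(\theta_0,\theta_1,\ldots)=\nu V_s(\theta_1,\theta_2,\ldots)
\]
at every original state $s$.
\end{lem}
\begin{proof}
Add to the original MDP an absorbing state $o$ with $C=J=0$. Choose a positive rational $\kappa\ge\max|J_{sa}|$, and let $\nu=\gamma/(4\kappa)$. Now add a free absorbing state $\bot$, and a state $u$ whose only move costs $\theta$ and leads to $\bot$.

Modify every move $(s,a)$ of the original states and of $o$ as follows. Its cost is $\nu C_{sa}$. It follows its old transition with probability $1/2$, goes to $u$ with probability $(J_{sa}+\kappa)/(4\kappa)\in[0,1/2]$, and otherwise goes to $\bot$. Writing $\tilde V^t=\tilde V(\theta_t,\theta_{t+1},\ldots)$, we have $\tilde V^t_u=\theta_t$ and
\[
\tilde V^t_s=\min_a\Big\{\nu C_{sa}+\nu(J_{sa}+\kappa)\theta_{t+1}+\frac\gamma2\sum_{s'}P_{s',sa}\tilde V^{t+1}_{s'}\Big\}.
\]
Subtract the equation for $o$. The bounded vectors $W^t_s=(\tilde V^t_s-\tilde V^t_o)/\nu$ then satisfy $W^t=f_{C+\theta_{t+1}J}(W^{t+1})$, where $f$ is the original Bellman operator. By contraction, $W^0=V(\theta_1,\theta_2,\ldots)$.
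\end{proof}

A set in $\reals^d$ is \emph{effectively closed} if its complement is the union of a computable list of open boxes with rational corners.

\begin{thm}\label{thm:sections}
Fix a rational $\gamma\in(0,1)$. A compact set $\mc K\subset\reals^d$ is effectively closed if and only if
\[
\mc K=\{M_1V\mid V\in\mc V^\star,\ M_2V=0\}
\]
for rational matrices $M_1,M_2$ and the fixed point set $\mc V^\star$ of a rational MDP with discount factor $\gamma$ and an interval cost set with one uncertain entry.
\end{thm}
\begin{proof}
Suppose that $\mc K$ has this form. By Lemma~\ref{lem:sequences}, truncating cost sequences and restricting them to a grid gives finite rational sets within any prescribed Hausdorff distance of $\mc V^\star$. A closed rational box $\mc B$ misses $\mc K$ exactly when $\mc V^\star$ has positive distance from the polyhedron $\{V\mid M_1V\in\mc B,\ M_2V=0\}$. When this holds, it can be confirmed in finite time. The interiors of these boxes cover the complement of $\mc K$, so $\mc K$ is effectively closed.

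Conversely, after a rational scaling, let $\mc K\subseteq[-1,1]^d$ be the complement of the union of the boxes $\prod_{i\in[d]}(l^m_i,h^m_i)$, $m\ge1$. Put $R_m=1+\max_i\max\{|l_i^m|,|h_i^m|\}$. Define a constraint sequence in the variables $w=(\xi,\zeta^-,\zeta^+)\in[-1,1]^{3d}$. Step $m$ leaves $\xi$ unchanged if $m\ge2$. For all $m\geq1$, it requires the new values to satisfy $\zeta^\pm\in[0,1]^d$ and
\[
\sum_i(\zeta_i^-+\zeta_i^+)\ge1,\qquad
h_i^m-R_m(1-\zeta_i^+)\le\xi_i\le l_i^m+R_m(1-\zeta_i^-).
\]
These conditions have a solution with binary $\zeta^\pm$ exactly when $\xi$ is outside box $m$. Hence $\mc K$ is the set of values $\xi^1$ over all runs with binary $\zeta^\pm$.

Apply Proposition~\ref{prop:stationary}, and then Lemma~\ref{lem:embed} with discount factor $\tilde\gamma=\gamma/2$. We add two components to the resulting MDP.

The first is a cycle of length $n$, starting at a new state $s'$. At the positions of $\zeta^\pm$ within a block it offers two moves, with costs $\theta$ and $1-\theta$. Its other moves are free. If $V_s(\theta)=0$, the entries of $\theta$ at these positions lie in $[0,1]$. Then $V_{s'}(\theta)$ is a sum of non-negative terms $\tilde\gamma^t\min\{\theta_t,1-\theta_t\}$, and it vanishes exactly when all these entries are binary.

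The second consists of a forced path from a new state $s_i$ to a free absorbing state, for each $i\in[d]$. Its only non-zero cost is $\tilde\gamma^{-t}\theta$, at time $t=n\tau_1+i$. Thus $V_{s_i}(\theta)=\xi^1_i$ whenever $V_s(\theta)=0$.

By Lemma~\ref{lem:sequences} and both parts of Proposition~\ref{prop:stationary}, $\mc K$ is the set of vectors $(V_{s_i})_{i\in[d]}$ over all $V$ in the fixed point set with $V_s=V_{s'}=0$. Lemma~\ref{lem:oneentry} expresses this fixed point set as a rational linear image of one with a single uncertain entry.
\end{proof}

Lemma~\ref{lem:oneentry} also carries Theorem~\ref{thm:extremal} over to the fully observed single controller games of~\cite{li2020}.

\begin{cor}
For every rational $\gamma\in(0,1)$, there is a rational single controller game with observed states, in which player two has a binary choice at one state only, with the following property. Some initial action of player one is optimal against a time-dependent Markov policy of player two, but against no computable Markov policy.
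\end{cor}
\begin{proof}
Apply Lemma~\ref{lem:oneentry} to the MDP of Theorem~\ref{thm:extremal} with discount factor $\gamma/2$. Let player two choose the cost $-1$ or $1$ at state $u$, so that its Markov policies correspond to the sequences $\theta$. Add an initial state with free moves to $s$ and to $o$. The move to $o$ is optimal exactly when $V_s(\theta_2,\theta_3,\ldots)\ge0$, that is, when $(\theta_2,\theta_3,\ldots)$ is extremal.
\end{proof}

\section{Numerical Example}\label{sec:example}
We illustrate Lemma~\ref{lem:caps} with $m=2$ and $B=100$. Assign the digits $1,2,3,4$ to the pairs $(1,1)$, $(1,-1)$, $(2,1)$, $(2,-1)$. The eight lists in $\Omega_2$ are placed on the parabola above
\[
0.0103,\ \ 0.0104,\ \ 0.0203,\ \ 0.0204,\ \ 0.0301,\ \ 0.0302,\ \ 0.0401,\ \ 0.0402.
\]
Each choice of signs appears twice, once for each order of halting.

Suppose that program $2$ halts first, with output $1$. For $g=((2,1))$, the function $D_g$ takes the values $0.0004$ and $0.0016$ at the points above $0.0301$ and $0.0302$. It exceeds $3.68$ at the other six points. The constraint $D_g\le0.0016$ thus allows a weight of less than $0.0005$ on those six points, while both signs remain available for program $1$. If program $1$ later outputs $-1$, the function of the extended list vanishes at the point above $0.0302$ and is at least $4$ at all others. Had program $1$ halted first, the same steps would have taken place among the first four points.

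The second coordinate is what detects mixtures. An equal mixture of $0.0203$ and $0.0401$ also has mean $0.0302$, but the corresponding point in the plane has $D_g=3.922$ and is rejected.

\section{Conclusion}
We have classified the difficulty of computing the cost sequences and policies that attain the exact upper bound of the fixed point set. For rational MDPs with a polytope of costs, a complete oracle always suffices, and there is an MDP with one scalar parameter for which each player needs one. For rational interval costs, one uncertain entry already produces every effectively closed compact set as a linear image of a section. We have not tried to minimize the number of states, and our instances are not generic. It remains open how small such an MDP can be, and which structural conditions on a coupled cost set guarantee a computable equilibrium.

\end{document}
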